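\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Long-Term Causal Inference without Intertemporal Overlap:\\
A Doubling Threshold for Partially Linear $Q$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric restrictions on the $Q$-function have been proposed as a remedy
for weak intertemporal overlap. The leading example restricts the long-term
treatment contrast and leaves the baseline arbitrary. Its existing theory
nevertheless assumes overlap, or takes the baseline as known. We determine when
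neither is needed. On discrete state spaces, we give a necessary and sufficient
condition for identification at almost every transition kernel, for any linear
restriction and any linear functional. For a constant contrast, and chains that
can stay in place, the condition is that some set of observed state--arm pairs
has fewer successor states than members. Our main theorem is quantitative. If
one transition enlarges a set of observed states by a factor bounded below two,
then randomly perturbed kernels have an efficiency bound that, under an even
design, is polynomial in the horizon and does not grow with the number of
states. For factors up to $1.1$, the horizon enters only through the residual
variance. On a graph of bounded degree with $N$ states, an A/B test of length
$O(\log N)$ and polynomial size therefore estimates the infinite-horizon effect,
and length $\log_2N$ can be necessary. The gain has a cost. When units leave the
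observed region quickly, every weighted Bellman projection gives large negative
weights to some conditional effects and can have the wrong sign under slight
misspecification.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} long-term causal inference;
off-policy evaluation; overlap; partially linear model; semiparametric
efficiency; smoothed analysis}

\section{Introduction}
\subsection{Motivation}

An A/B test lasts weeks, while the treatment it evaluates may stay in place for
years. A Markov model can bridge the gap by chaining together observed
transitions \citep{tran}. This works if the experiment records transitions from
every state that sustained treatment eventually reaches, a requirement called
\emph{intertemporal overlap}. Randomization does not provide it. It fails
whenever tenure, habit or cumulative dose carries units beyond the range seen in
the experiment.

\citet{vdl} proposed restricting the $Q$-function to address this problem. Their
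leading restriction is a dynamic version of the partially linear model of
\citet{robinson}: the long-term contrast between the arms is finite dimensional,
and the baseline $Q$-function is arbitrary. They derive efficient estimators and
define a Bellman projection as the target under misspecification.

That theory improves precision when overlap holds, but does not reach the case
in which it fails. Its domination condition forbids transitions out of the
support of the data. Its worked example, in which the occupancy ratio
disappears, treats the baseline as known. With an unknown baseline, each
unobserved state contributes an unrestricted continuation value, and it is
unclear whether anything about the contrast survives. We ask: \textit{When can a
restriction on the $Q$-function replace overlap altogether, and how long and how
large must the experiment then be?}

The answer begins with a count. Each state observed in both arms supplies two
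Bellman equations. Each state that can be reached in one step supplies one
unknown baseline value. Equations therefore outnumber unknowns as soon as a
transition fails to double the set of states. We show that this count governs
identification and, more surprisingly, statistical precision.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A complete criterion for generic identification.}
For any linear restriction, transition graph and finite observed region,
Theorem~\ref{thm:id} determines which functionals are identified at almost every
kernel. For a constant contrast, identification holds exactly when Hall's
matching condition fails. Identified functionals admit efficient root-$n$
estimators (Theorem~\ref{thm:eff}).

\item \textbf{Dimension-free information up to the doubling threshold.}
A generic linear system can be exponentially ill conditioned in its size, so
identification alone says little. Theorem~\ref{thm:main}, our main result, rules
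this out for the contrast. Below the doubling threshold, its information is
bounded below independently of the number of states, with no bound on the
baseline. Under slower growth, the bound is also independent of the horizon.

\item \textbf{Logarithmically short experiments.}
Theorem~\ref{thm:short} gives a finite-sample guarantee for experiments whose
length is logarithmic in the number of states, and a matching lower bound on the
length. On the lattice $\Z^p$, $O(p)$ periods suffice for every horizon.
Theorem~\ref{thm:lin} gives an exact counterpart for linear dynamics on $\R^p$.

\item \textbf{The cost of removing overlap.}
If units leave the observed region in $R$ periods and the horizon is $L$, every
Bellman projection has negative weights of total size at least $L/R-1$
(Theorem~\ref{thm:neg}). No other procedure avoids the resulting sign reversals.
\end{enumerate}

\noindent Section~\ref{sec:setup} describes the model, and
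Section~\ref{sec:chal} shows why worst-case guarantees are impossible.
Section~\ref{sec:id} treats identification. Section~\ref{sec:eff} treats
efficiency, duration and misspecification. All proofs are in the appendices.

\subsection{Related work}

\noindent\textbf{Off-policy evaluation under weak overlap.}
Nonparametric theory requires an occupancy ratio \citep{ku,cq}, possibly with
heavy tails \citep{mw}. Linear $Q$-models can fail to identify a policy value
despite good feature coverage \citep{ajx,wfk}. Positive results for these models
are stated in terms of the invertibility or conditioning of a Bellman matrix
\citep{perdomo,ahkj}. Similarly, \citet{bennett} take as an assumption that a
functional is well posed even when the function is not. We derive such
well-posedness from the transition graph, with an unrestricted baseline. Another
line of work assumes realizability for all policies and uses trajectories as
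long as the horizon \citep{tws,switch}. We restrict one contrast and use
trajectories whose length does not depend on the horizon.

\medskip
\noindent\textbf{Finite dependence and structural rank.}
The closest idea is finite dependence in dynamic discrete choice
\citep{am11,am19,am20}. There, possibly signed combinations of action sequences
cancel an unknown continuation value, which permits identification from short
panels. Our balancing weights act in the same way. That literature verifies the
property in particular models, or through rank conditions on a given kernel. We
characterize the graphs on which such weights exist generically, and bound their
size. The characterization applies a theorem of \citet{rado}, following its use
in structural systems theory \citep{murota}.

\medskip
\noindent\textbf{Random matrices and smoothed analysis.}
We use the bounded-density form \citep{bv} of smoothed analysis \citep{st}.
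Combining small-ball estimates with a net is a standard way to bound the least
singular value of a tall matrix \citep{rv}, and nets obtained by lattice
rounding appear in \citet{livshyts}. Structured matrices with many random
entries in each row are studied by \citet{rz} and \citet{cook}. Our matrices
have a bounded number of entries in each row, an arbitrary pattern and fixed row
sums, and our union bound runs over an unbounded lattice. The new step is a
spanning-tree inequality that makes this sum converge.

\medskip
\noindent\textbf{Weighted effects.}
In a static experiment, the partially linear coefficient is a convex average of
conditional effects \citep{crump}. Negative weights are familiar from panel
regressions \citep{dcdh}. We show that the Bellman projection shares that
difficulty.

\section{Problem setup}\label{sec:setup}
\subsection{Data structure and Markov model}

The state space $\cS$ is countable. A \emph{pair} $x=(s,a)$ consists of a state
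and an arm $a\in\{0,1\}$. From $x$, a unit receives a reward $Y$ with mean
$r(x)$ and moves to $S'\sim P(\cdot\mid x)$. Rewards are uniformly bounded by an
unknown constant. The support of $P(\cdot\mid x)$ is a known finite set $N(x)$.
For a set of pairs $I$, write $N(I)=\bigcup_{x\in I}N(x)$. For a set of states
$F$, write $N(F)=N(F\times\{0,1\})$.

We observe $n$ independent units for $T$ periods. Each starts from a finitely
supported law, is assigned an arm $A$ by a fair coin, and keeps that arm. With
$X_t=(S_t,A)$, define
\[
\mu(x)=\frac1T\sum_{t<T}\Pr(X_t=x),\qquad O=\{x:\mu(x)>0\}.
\]
The \emph{observed region} $O$ is finite and depends on $P$ only through its
supports. The phrase ``almost every kernel'' refers to Lebesgue measure on the
product of the probability simplices over $N(x)$, $x\in O$.

\subsection{Inferential objective}

Fix a discount factor $\gamma\in(0,1)$, and call $L=(1-\gamma)^{-1}$ the
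horizon. The $Q$-function $q$ is the bounded solution of $\cT q=r$, where
\[
\cT h(s,a)=h(s,a)-\gamma\sum_{s'}P(s'\mid s,a)h(s',a).
\]
The long-term effect at $s$ is $\Delta(s)=q(s,1)-q(s,0)$. A \emph{restriction}
is a linear space $H$ of bounded functions of $x$. The model consists of all
processes with the given supports and $q\in H$. The target is $m(q)$, for a
linear functional $m$ on $H$.

Our main case is the partially linear restriction
\begin{equation}\label{eq:pl}
q(s,a)=h(s)+aL\,\phi(s)^\top\theta,\qquad h\text{ bounded},\quad\theta\in\R^k.
\end{equation}
The known features are linearly independent and satisfy $\|\phi(s)\|\le1$. The
factor $L$ makes $\theta$ an effect per period. The \emph{constant contrast} is
the case $\phi\equiv1$. We impose \eqref{eq:pl} on all of $\cS$, although our
estimators use it only on $O$ and its immediate successors.

We call $m(q)$ \emph{identified} if all processes in the model with the same law
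of the data give it the same value. A vector $d\in\R^O$ is a \emph{balancing
weight} for $m$ if
\begin{equation}\label{eq:bal}
\sum_{x\in O}d(x)\,\cT h(x)=m(h)\qquad\text{for all }h\in H.
\end{equation}

\begin{lemma}[Balancing weights]\label{lem:bal}
The target is identified if and only if a balancing weight exists. In that case,
$m(q)=\sum_xd(x)r(x)$.
\end{lemma}

\section{Inferential challenges without intertemporal overlap}\label{sec:chal}

Say that a state $s$ \emph{has overlap} if every pair reachable from $(s,0)$ or
$(s,1)$ lies in $O$. Without a restriction, $\Delta(s)$ is identified only at
such states, since changing the reward at a reachable unobserved pair changes
$\Delta(s)$. We allow there to be no such state.

Even the constant contrast cannot repair this for every kernel. The next example
adapts the mechanism of \citet{ajx}.

\begin{example}[A tenure ladder]\label{ex:ladder}
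Let $\cS=\{0,1,\ldots\}$, and start all units at $0$. Under arm $a$, a unit at
$s$ moves to $s+1$ with probability $\pi_a(s)\in(0,1)$ and otherwise stays. No
state has overlap, for any $T$.

Suppose that $L\ge8$ is a multiple of four. Put $h(s)=L/4+\min(s,L/4)$, and let
$\gamma\pi_a(s)=h(s)/L+a/4$ for $s<L/4$. These probabilities lie in $[1/4,6/7]$.
The function $q(s,a)=h(s)+aL/4$ has $\theta=1/4$. Its rewards $\cT q$ are zero
for $s<L/4$ and equal $1/2+a/4$ afterwards. For $T\le L/4$, this process cannot
be distinguished from one with all rewards zero, for which $\theta=0$.
\end{example}

In the worst case, then, the experiment must last a fixed fraction of the
horizon. The example needs an exact relation between the transition
probabilities and $\gamma$. We now determine when such failures are exceptional,
and how far a typical kernel lies from them.

\section{Identification under semiparametric restrictions}\label{sec:id}
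\subsection{A criterion for every linear restriction}

For $I\subseteq O$, define
\[
H_I=\{h\in H:\ h(s,a)=\gamma h(s',a)\text{ for all }(s,a)\in I,\ s'\in N(s,a)\},
\]
and let $\rk(I)$ be the codimension of $H_I$ in $H$. These objects do not
involve the transition probabilities. The function $\rk$ is submodular, so the
maximizers of $|I|-\rk(I)$ are closed under unions. Let $I^*$ be the largest
maximizer.

\begin{theorem}[Generic identification]\label{thm:id}
If $m$ vanishes on $H_{I^*}$, then $m(q)$ is identified at almost every kernel.
Otherwise, it fails to be identified at almost every kernel.
\end{theorem}

The set $I^*$ is the part of the experiment that has enough equations to
determine all of its own unknowns. Generically, the remaining pairs contribute
nothing to a fixed target.

\subsection{The constant contrast and Hall's condition}

The criterion becomes a count when units can remain where they are.

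\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,series=cond]
\item\label{c:lazy} \textit{(Holding and bounded degree)} For each $x=(s,a)$, we
have $s\in N(x)$ and $2\le|N(x)|\le D$.
\end{enumerate}

\begin{corollary}[Hall criterion]\label{cor:hall}
Assume Condition~\ref{c:lazy}. The constant contrast is identified at almost
every kernel if and only if $|I|>|N(I)|$ for some $I\subseteq O$.
\end{corollary}

By Hall's marriage theorem, generic identification fails exactly when each
observed pair can be assigned its own successor state. If the arms share their
supports and their observed states, identification requires a set $F$ of
observed states with
\[
|N(F)|<2|F|.
\]
Overlap at even one state would require a nonempty such set with $|N(F)|=|F|$.
The restriction thus raises the tolerable growth factor from one to two.

\begin{example}[The ladder in two periods]
In Example~\ref{ex:ladder} with $T=2$, four observed pairs have three successor
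states. Put $\tau_s=r(s,1)-r(s,0)$ and
\[
\alpha_0=\frac{\pi_0(0)+\gamma^{-1}-1}{\pi_1(0)-\pi_0(0)},\qquad
\alpha_1=\frac{\pi_0(1)}{\pi_1(1)-\pi_0(1)}.
\]
Whenever the denominators are nonzero, the four Bellman equations give
\[
\theta=\frac{r(1,0)-r(0,0)+\alpha_0\tau_0-\alpha_1\tau_1}{\alpha_0-\alpha_1}.
\]
The kernel in Example~\ref{ex:ladder} has $\alpha_0=\alpha_1$.
\end{example}

On homogeneous state spaces, the criterion is a classical geometric property.

\begin{corollary}[Amenability]\label{cor:amen}
Let $\cS$ be a nontrivial finitely generated group, and let $N(s,a)=sE$, where
$E$ is a finite symmetric generating set containing the identity. The group is
amenable if and only if, for every such $E$, some finite $T$ identifies the
constant contrast at almost every kernel.
\end{corollary}

\subsection{Linear dynamics on a continuous state space}

The phenomenon also occurs on continuous spaces, with an explicit exceptional
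set. In this subsection only, let $\cS=\R^p$, allow treatment to change between
periods, and suppose that
\[
S_{t+1}=GS_t+vA_t+\zeta_t.
\]
The invertible matrix $G$ and the vector $v$ are known. The innovations
$\zeta_t$ are independent of the past and of treatment, with a common unknown
law. The baseline is any bounded measurable function.

For $t=0,\ldots,p$, let $\tau_t(s)$ be the effect on
$E(\sum_{j\le p}\gamma^jY_j\mid S_0=s)$ of treating only in period $t$, relative
to never treating. Write $\det(\mathrm{Id}-zG)=\sum_t\chi_tz^t$ and
$v_t=G^{-1-t}v$. Let $W$ have a smooth, compactly supported density, and let
$U_0,\ldots,U_p$ be uniform on $[0,1]$, all independent. Let $f_t$ be the
density of $W+\sum_{j\ne t}U_jv_j$.

\begin{theorem}[Exact identification in $p+1$ periods]\label{thm:lin}
Under the constant contrast,
\[
\theta\,\det(\mathrm{Id}-\gamma G)=\sum_{t=0}^p\chi_t\int\tau_t(s)f_t(s)\,ds.
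\]
\end{theorem}

Suppose that $1/\gamma$ is not an eigenvalue of $G$. Randomize the $p+2$
treatment schedules, and draw $S_0$ from a known density that is bounded below
on the supports of the $f_t$. Inverse probability weighting then gives a
bounded, unbiased score for $\theta$, even if treatment drives the state to
infinity.

\section{Efficiency theory and inference}\label{sec:eff}
\subsection{The efficiency bound}

Let $e_t=Y_t+\gamma q(S_{t+1},A)-q(X_t)$ and
$\sigma^2(x)=E(e_t^2\mid X_t=x)$. Let $\hat r$, $\hat\mu$ and $\hat\cT$ be the
empirical versions of $r$, $\mu$ and $\cT$. Define $\hat q$ to minimize
\[
\sum_{x\in I^*}\frac{\hat\mu(x)}{\hat\sigma^2(x)}\{\hat r(x)-\hat\cT h(x)\}^2
\qquad\text{over }h\in H,
\]
where $\hat\sigma^2$ is computed from a preliminary unweighted fit. This is the
optimally weighted Bellman projection of \citet{vdl}, fitted on $I^*$ only.

\begin{theorem}[Efficiency without overlap]\label{thm:eff}
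Suppose that $m$ vanishes on $H_{I^*}$. For almost every kernel, and every
process in the model with that kernel and $\sigma^2>0$ on $O$, the efficiency
bound for $m(q)$ is
\[
\mathcal V=\frac1T\min\Big\{\sum_{x\in O}\frac{d(x)^2\sigma^2(x)}{\mu(x)}:
d\text{ satisfies }\eqref{eq:bal}\Big\},
\]
and $\sqrt n\{m(\hat q)-m(q)\}\rightsquigarrow\mathcal N(0,\mathcal V)$.
\end{theorem}

Given Theorem~\ref{thm:id}, this follows from the usual argument for conditional
moment models \citep{chamberlain,vdl}. The substantive question is whether
$\mathcal V$ is of reasonable size.

\subsection{Dimension-free information below the doubling threshold}

Consider \eqref{eq:pl}, and let $F\ne\emptyset$ be a set of states observed in
both arms. The information about $\theta$ that remains after profiling out the
baseline is described by the $k\times k$ matrix $\Gamma$ with
\begin{equation}\label{eq:Gamma}
b^\top\Gamma b=\min_{h:N(F)\to\R}\ \frac1{|F|}\sum_{x\in F\times\{0,1\}}
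\big\{\cT(h+aL\phi^\top b)(x)\big\}^2.
\end{equation}
Here and below, $h+af$ denotes the function $(s,a)\mapsto h(s)+af(s)$.

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:smooth} \textit{(Perturbed kernel)} The rows $P(\cdot\mid x)$,
$x\in O$, are independent. Each has density at most $K$ with respect to the
uniform distribution on its simplex.

\item\label{c:growth} \textit{(Growth and features)} For some
$\varepsilon\in(0,9/10]$, we have $|N(F)|\le(2-\varepsilon)|F|$. For some
$\lambda\in(0,1]$ and every unit vector $b$, we have
$|\phi(s)^\top b|\ge\lambda$ at all but at most $\varepsilon|F|/100$ states of
$F$.
\end{enumerate}

For instance, take any kernel with the given supports and mix each row with an
independent uniform row, giving the latter weight $u$.
Condition~\ref{c:smooth} then holds with $K=u^{-(D-1)}$. The features are fixed
before the kernel is drawn. The baseline, the parameter and the reward laws may
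be chosen afterwards, subject to \eqref{eq:pl}. For the constant contrast, the
feature condition holds with $\lambda=1$. Define
\[
L_*=1\ \text{ if }\varepsilon=9/10,\qquad L_*=L\ \text{ otherwise}.
\]

\begin{theorem}[Information without overlap]\label{thm:main}
There is an absolute constant $C$ with the following property. Assume
Conditions~\ref{c:lazy}--\ref{c:growth} and $\gamma\ge1/2$. Suppose that $k=1$
or $|F|\ge Ck\varepsilon^{-3}\log(2L)$. For every $\delta\in(0,1)$, with
probability at least $1-\delta$ over the kernel,
\[
\lambda_{\min}(\Gamma)\ge
\Big(\frac{\varepsilon\lambda\delta}{KDL_*}\Big)^{C/\varepsilon^2}.
\]
On this event, $\theta$ is identified. For every unit vector $c$, the variance
$\mathcal V$ for the target $c^\top\theta$ satisfies
\[
\mathcal V\le\frac{\max_x\sigma^2(x)}{T\,|F|\min_x\mu(x)}
\Big(\frac{KDL_*}{\varepsilon\lambda\delta}\Big)^{C/\varepsilon^2},
\]
where $x$ ranges over $F\times\{0,1\}$.
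\end{theorem}

The first factor has the order of the variance of a difference in means when the
design is spread evenly over $F$. The second is the cost of eliminating an
arbitrary baseline without overlap. It does not depend on the number of states.
If $|N(F)|\le1.1|F|$, it does not depend on the horizon either. The threshold of
two cannot be raised: if $|N(I)|\ge|I|$ for all $I\subseteq O$, then
Corollary~\ref{cor:hall} gives $\Gamma=0$ almost surely for the constant
contrast.

\begin{example}[One period on a lattice]
Let units stay in place or move to a nearest neighbor in $\Z^p$. Draw $S_0$
uniformly from a cube $F$ of side at least $20p$, and take $T=1$. No state has
overlap, but $|N(F)|\le1.1|F|$. For the constant contrast,
$\mathcal V\le\max_x\sigma^2(x)\,(KD/\delta)^{C'}$ with probability at least
$1-\delta$. The constant $C'$ is absolute, whatever the side of the cube and the
horizon.
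\end{example}

\subsection{Logarithmically short experiments}

Consider the constant contrast. Suppose that the arms share their supports and
that all units start at one state. Let $B_t$ be the set of states reachable
within $t$ steps. Then $O=F\times\{0,1\}$ and $N(F)=B_T$, where $F=B_{T-1}$.

For a finite-sample guarantee, we use a randomized least-squares estimator. From
each $x\in O$, keep the first $\ell$ recorded transitions, ordered by unit and
then by time. Let $\bar r(x)$ be their mean reward. Draw
$\tilde P(\cdot\mid x)$ from the Dirichlet distribution on $N(x)$ whose
parameters are the transition counts plus one, independently over $x$. With
$\tilde\cT$ the corresponding operator, let $(\hat h,\hat\theta)$ minimize
\[
\sum_{x=(s,a)\in O}\{\bar r(x)-\tilde\cT h(x)-a\theta\}^2
\qquad\text{over }h:B_T\to\R\text{ and }\theta\in\R.
\]
The Dirichlet draw makes the estimated kernel satisfy Condition~\ref{c:smooth},
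so Theorem~\ref{thm:main} applies to it directly.

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:M} \textit{(Residual scale)} For a constant $M$, we have
$|Y|\le M$ and $|q(s',a)-q(s,a)|\le M$ for all $(s,a)\in O$ and $s'\in N(s,a)$.
\end{enumerate}
For rewards in $[0,1]$, this always holds with $M=L$.

\begin{theorem}[Duration and sample size]\label{thm:short}
Assume Condition~\ref{c:lazy} in the setting of this subsection.
\begin{enumerate}[label=(\roman*)]
\item If $\cS$ is finite, then $T=\lfloor1+\log_2|\cS|\rfloor$ identifies
$\theta$ at almost every kernel. For arbitrarily large $\cS$, there are supports
with $D=3$ for which every shorter experiment fails at almost every kernel.

\item Let $\cS$ be finite or infinite, and fix $\varepsilon\in(0,9/10]$. Let $T$
be the first $t\ge1$ with $|B_t|\le(2-\varepsilon)|B_{t-1}|$, assumed to exist.
Then $T\le1+\log|F|/\log(2-\varepsilon)$. Assume also
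Conditions~\ref{c:smooth} and~\ref{c:M} and $\gamma\ge1/2$. There is an absolute
constant $C$ such that, if $\delta\in(0,1)$ and
$n\ge\ell\,(2|F|/\delta)^{C\log(KD)}$, then
\[
|\hat\theta-\theta|\le\frac M{\sqrt\ell}
\Big(\frac{KDL_*}{\varepsilon\delta}\Big)^{C/\varepsilon^2}
\]
with probability at least $1-4\delta$ over the kernel, the data and the
Dirichlet draws.
\end{enumerate}
\end{theorem}

The required duration is set by the growth of the state space. It does not
involve the horizon, the mixing time or the diameter. On $\Z^p$ with
nearest-neighbor moves, $|B_t|\le\{2e(1+t/p)\}^p$, so the choice
$\varepsilon=9/10$ gives $T=O(p)$. By Example~\ref{ex:ladder}, no such result
holds for all kernels.

\subsection{Misspecification and negative weights}

Now let the rewards be arbitrary, so that $\Delta$ need not be constant. Fix a
kernel at which the constant contrast would be identified. For a positive weight
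$w$, let $\theta_w$ be the $\theta$-coordinate of the minimizer of
\[
\sum_{x\in O}\mu(x)w(x)\{r(x)-\cT(h+aL\theta)(x)\}^2.
\]
This is the projection target of \citet{vdl}.

\begin{theorem}[Negative weights are unavoidable]\label{thm:neg}
There is a finitely supported $\rho$, depending only on $(P,\mu,w)$, with
$\sum_s\rho(s)=1$ and $L\theta_w=\sum_s\rho(s)\Delta(s)$. Suppose that, from
every state, a treated unit reaches a pair outside $O$ in expected time at most
$R$. Then
\[
\sum_{s:\rho(s)<0}|\rho(s)|\ \ge\ \frac{\gamma^R}{1-\gamma^R}\ \ge\ \frac LR-1.
\]
Moreover, for every process with this kernel and $\Delta\equiv\beta>0$, there is
another with the same law of the data and
$-(2\gamma^{-R}-1)\beta\le\Delta(s)\le-\beta$ at every state.
\end{theorem}

For $R\ll L$, the second process has an effect that is constant up to a relative
error of about $2R/L$, and has the opposite sign. The projection therefore
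cannot be read as an overlap-weighted average effect. The restriction has to be
defended as a substantive assumption.

There is also an upper bound on the sensitivity. For any $\theta$, the
unweighted least-squares coefficient on $F\times\{0,1\}$ differs from $\theta$
by at most
\begin{equation}\label{eq:sens}
2\,\Gamma^{-1/2}\max_{s\in N(F)\cup F}|\Delta(s)-L\theta|.
\end{equation}
Theorem~\ref{thm:main} thus controls this bias as well as the variance.

\section{Conclusion}

A partially linear restriction on the $Q$-function can replace intertemporal
overlap, even with an arbitrary baseline and no historical data. For typical
kernels, it does so once the observed region stops doubling, and the information
per observation does not decay with the size of the region. The same mechanism
produces large negative weights when the region is left quickly.

The results have limits. The exponents in Theorem~\ref{thm:main} are large and
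have not been optimized. In an application one would compute the estimated
information directly. We remove the horizon only for growth factors up to $1.1$,
and do not know whether this is possible for all factors below two. The
quantitative theory requires discrete states and positive holding probabilities.
On continuous spaces, we have treated only known linear dynamics.

\appendix

\section{Identification and efficiency proofs}

Write $\ell_x(h)=\cT h(x)$, regarded as a linear functional on $H$.

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The law of the data determines $P(\cdot\mid x)$ and $r(x)$ for $x\in O$. A
balancing weight therefore identifies $m(q)=\sum_xd(x)r(x)$. If none exists,
then $m$ is outside the span of the finitely many $\ell_x$. Hence some $h\in H$
has $\cT h=0$ on $O$ and $m(h)\ne0$. Add $\cT h(x)$ to the reward at every $x$.
The law of the data is unchanged, and the $Q$-function becomes $q+h\in H$.
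\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We use Rado's theorem in its deficiency form \citep{rado,murota}. Let
$(E_x)_{x\in O}$ be finitely many nonempty finite sets of vectors, and let $W_I$
be the span of $\bigcup_{x\in I}E_x$. The largest rank obtainable by selecting
one vector from each set is
\begin{equation}\label{eq:rado}
r^*=\min_{I\subseteq O}\{|O\setminus I|+\dim W_I\}.
\end{equation}

For $x=(s,a)$, let $E_x$ consist of the functionals
$h\mapsto h(s,a)-\gamma h(s',a)$, $s'\in N(x)$. Then $\dim W_I=\rk(I)$, and
$W_I$ is the set of functionals that vanish on $H_I$. The functional $\ell_x$ is
the convex combination of $E_x$ with coefficients $P(\cdot\mid x)$. The rank of
$(\ell_x)_{x\in O}$ is therefore always at most $r^*$. By Rado's theorem, it
equals $r^*$ at some vertex of the product of simplices. A minor of that order
is a polynomial in $P$ that is not identically zero. The rank is thus $r^*$ at
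almost every kernel.

Now adjoin one more set, $\{m\}$. By the same argument, the rank of the enlarged
family is almost everywhere
\[
\min\Big[r^*+1,\ \min_{I\subseteq O}\{|O\setminus I|+\dim(W_I+\R m)\}\Big].
\]
This equals $r^*$ if and only if $m\in W_I$ for some minimizer $I$ of
\eqref{eq:rado}. Since $I^*$ is the largest minimizer, this means
$m\in W_{I^*}$. Equality of the two ranks says that a balancing weight exists.
Lemma~\ref{lem:bal} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hall}]
Let $I_a$ be the pairs of $I$ in arm $a$. Call $I$ \emph{linked} if
$N(I_0)\cap N(I_1)\ne\emptyset$. Since $s\in N(s,a)$ and $0<\gamma<1$, the space
$H_I$ is defined by $h=0$ on $N(I_0)$ and $h+L\theta=0$ on $N(I_1)$. Hence
$\theta$ vanishes on $H_I$ exactly when $I$ is linked, and
\[
\rk(I)=|N(I)|+\mathbf 1\{I\text{ is linked}\}.
\]
The empty set has $|I|-\rk(I)=0$. An unlinked set has $|I|\le|N(I)|$, because
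$|I_a|\le|N(I_a)|$. A linked maximizer therefore exists if and only if some
linked set has $|I|\ge|N(I)|+1$. Any set with $|I|>|N(I)|$ is linked, and $I^*$
is linked whenever some maximizer is. Apply Theorem~\ref{thm:id}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amen}]
Every finite set of states is observed in both arms for large $T$. By
Corollary~\ref{cor:hall}, some $T$ suffices if and only if $|FE|<2|F|$ for some
finite $F$. By the theorem of \citet{folner}, the group is amenable if and only
if $\inf_F|FE|/|F|=1$, for one or equivalently every $E$. This proves one
direction. If the infimum is $1+c>1$, then $|FE^j|\ge(1+c)^j|F|\ge2|F|$ for all
$F$ once $j$ is large. No finite $T$ suffices for the generating set $E^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
The restriction gives $r(s,a)=h(s)-\gamma E\{h(S')\mid s,a\}+a\theta$. For any
treatment schedule $(a_j)$, telescoping yields
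\[
E\Big(\sum_{j\le p}\gamma^jY_j\Bigm|S_0=s\Big)
=h(s)-\gamma^{p+1}E\{h(S_{p+1})\mid S_0=s\}+\theta\sum_{j\le p}\gamma^ja_j.
\]
Let $g(s)=\gamma^{p+1}E\{h(S_{p+1})\mid S_0=s\}$ under no treatment. Treatment
in period $t$ adds $G^{p-t}v=G^{p+1}v_t$ to $S_{p+1}$. Hence
\[
\tau_t(s)=\gamma^t\theta-\{g(s+v_t)-g(s)\}.
\]
The function $\psi(y)=Eg(W+y)$ is smooth because $g$ is bounded. The fundamental
theorem of calculus gives the box-spline identity \citep{box}
\[
\int\{g(s+v_t)-g(s)\}f_t(s)\,ds
=v_t^\top E\nabla\psi\Big(\sum_{j=0}^pU_jv_j\Big).
\]
The expectation on the right does not depend on $t$. The polynomial
$\sum_t\chi_tz^t$ is a multiple of the characteristic polynomial of $G^{-1}$, so
$\sum_t\chi_tv_t=0$ by the Cayley--Hamilton theorem. Multiplying by $\chi_t$ and
summing over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Take a kernel at which $(\ell_x)_{x\in O}$ has rank
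$|O\setminus I^*|+\dim W_{I^*}$. Then $(\ell_x)_{x\in I^*}$ spans $W_{I^*}$, and
the other $\ell_x$ are independent modulo $W_{I^*}$. Since $m\in W_{I^*}$, every
balancing weight vanishes off $I^*$.

The target, and the residuals at pairs in $I^*$, depend on $q$ only through its
class in the finite-dimensional space $H/H_{I^*}$. On that space, the system
$\cT q=r$ on $I^*$ has full column rank, and so does its empirical version with
probability tending to one. The preliminary fit and $\hat\sigma^2$ are therefore
consistent. Let $\bar e(x)=\hat r(x)-\hat\cT q(x)$ be the mean of the true
residuals at $x$. The formula for weighted least squares gives
\[
m(\hat q)-m(q)=\sum_{x\in I^*}\hat d(x)\bar e(x),
\]
where $\hat d$ converges in probability to the minimizer $d^*$ in the definition
of $\mathcal V$. The estimator is thus asymptotically linear, with influence
function
\[
\Phi=\frac1T\sum_{t<T}\frac{d^*(X_t)}{\mu(X_t)}\,e_t.
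\]
The summands are martingale differences, so $E\Phi^2=\mathcal V$. Near the
truth, the target is a smooth function of $(r,P)$ on $I^*$. Its derivative is
$\sum_xd^*(x)\{\dot r(x)+\gamma\sum_{s'}\dot P(s'\mid x)q(s',a)\}$, so $\Phi$ is
a gradient.

It remains to show that $\Phi$ is a multiple of a score. We use a tilt as in
\citet{vdl}. The first-order condition for $d^*$ gives $h\in H$ with
$d^*\sigma^2/\mu=\cT h$ on $O$. Let $e$ be the residual of a transition from
$x=(s,a)$, and let $u=\gamma h(S',a)-h(x)$. For $x\in O$ and small $z$, multiply
the conditional law of $(Y,S')$ by
\[
1+\frac{z\,\cT h(x)}{\sigma^2(x)+zE(eu\mid x)}\,e.
\]
Since $E(u\mid x)=-\cT h(x)$, the variable $e+zu$ has mean zero under the new
law. For $x\notin O$, add $z\,\cT h(x)$ to the reward. The resulting process has
$Q$-function $q+zh\in H$, and its score at $z=0$ is $T\Phi$. Hence $\Phi$ is the
canonical gradient.
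\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The proof extracts small overdetermined subsystems, called cores. For each core,
it takes a union bound over a lattice of possible baselines. Large baselines are
numerous, but each is unlikely to fit. A spanning-tree inequality shows that the
second effect dominates at every scale.

\subsection{Cores and spanning trees}

Put $\eta=\varepsilon/8$. We refer to $\varepsilon<9/10$ as case (a) and to
$\varepsilon=9/10$ as case (b). Call a nonempty set of pairs $I$ \emph{dense} if
\[
\text{(a)}\quad|I|\ge(1+\eta)|N(I)|,\qquad\qquad
\text{(b)}\quad|I|\ge\tfrac74|N(I)|-\tfrac54,
\]
respectively. A \emph{core} is a dense set with no dense proper subset.

Fix a core $I$, and write $J=|I|$ and $V=N(I)$. Since $|V|\ge2$, case (b) gives
$J\ge\frac98|V|$. In both cases, therefore,
\begin{equation}\label{eq:surplus}
J\ge(1+\eta)|V|,\qquad J-|V|\ge\eta J/2,\qquad J\ge3.
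\end{equation}
Form a multigraph on $V$ and one extra vertex $o$. Each $x=(s,a)\in I$
contributes a \emph{root edge} $\{o,s\}$ and \emph{ordinary edges} $\{s,s'\}$
for $s'\in N(x)\setminus\{s\}$. Each edge $e$ is labelled by the pair $x(e)$
that contributes it. There are at most $JD$ edges.

\begin{lemma}[Spanning-tree inequality]\label{lem:tree}
For any numbers $\omega_x\ge1$, $x\in I$, the multigraph has a spanning tree
$\mathcal E$ with
\[
\prod_{x\in I}\omega_x\ \ge\ \prod_{e\in\mathcal E}\omega_{x(e)}^{1+\eta}.
\]
In case (b), the tree can be chosen to have exactly one root edge.
\end{lemma}

\begin{proof}
Give the edge $e$ weight $\omega_{x(e)}$. For $u\ge1$, call a pair or an edge
\emph{heavy} if its weight exceeds $u$, and \emph{light} otherwise. We find a
tree such that, for every $u$,
\begin{equation}\label{eq:heavy}
\#\{\text{heavy pairs}\}\ge(1+\eta)\,\#\{\text{heavy tree edges}\}.
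\end{equation}
Integrating against $du/u$ over $[1,\infty)$ then proves the lemma. We use the
following consequence of Kruskal's algorithm. In a minimum spanning tree, the
number of heavy edges is one less than the number of components formed by all
light edges.

\emph{Case (a).} Take a minimum spanning tree of the whole multigraph, which is
connected. Let $U\subseteq V$ be the states that lie in $N(x)$ for no light pair
$x$. Light edges join $V\setminus U$ to $o$ and leave the states of $U$
isolated. The tree therefore has $|U|$ heavy edges. Suppose that
$U\ne\emptyset$. The light pairs form a proper subset of $I$, with successors in
$V\setminus U$. This subset is empty or not dense, so its size is at most
$(1+\eta)(|V|-|U|)$. At least $(1+\eta)|U|$ pairs are thus heavy.

\emph{Case (b).} Consider a partition of $V$ into $\nu\ge2$ nonempty parts
$V_i$. The pairs with $N(x)\subseteq V_i$ form a proper subset of $I$. Whether
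or not it is empty, its size is at most $\frac74|V_i|-\frac54$. Summing over $i$
shows that at least $\frac54(\nu-1)$ pairs have successors in more than one
part. In particular, the ordinary edges connect $V$.

Take a minimum spanning tree of $V$ using ordinary edges, and add the root edge
of a pair of smallest weight. If that pair is heavy, then all $J$ pairs are
heavy, and \eqref{eq:heavy} follows from \eqref{eq:surplus}. Otherwise, let the
light ordinary edges divide $V$ into $\nu$ components. The tree has $\nu-1$
heavy edges. Every pair with successors in more than one component is heavy, and
there are at least $\frac54(\nu-1)$ such pairs.
\end{proof}

\subsection{A small-ball bound for one core}

\begin{lemma}[One core]\label{lem:core}
Let $I$ be a core. Let $f$ be a fixed function with $|f(s)|\ge L$ whenever
$(s,a)\in I$, and put
\[
\mathcal R_I=\min_{h:V\to\R}\sum_{x\in I}\{\cT(h+af)(x)\}^2.
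\]
There is an absolute constant $C_0\ge4$ such that, for $t\in(0,1]$,
\[
\Pr(\mathcal R_I\le t^2J)\le\alpha^J,\qquad
\alpha=C_0KD^2L_*\,\varepsilon^{-1}t^{\varepsilon^2/512}.
\]
\end{lemma}

\begin{proof}
Put $g=f/t$ and $\xi_x(h)=\cT(h+ag)(x)$. After rescaling, the event says that
$\sum_x\xi_x(h)^2\le J$ for some $h$.

\smallskip\noindent\emph{Step 1: rounding.}
Fix $s_*\in V$, and let
\[
\Lambda=\{Lj+z:\ j\in\Z,\ z\in\Z^V,\ z(s_*)=0\}.
\]
Every $h$ differs from a point of $\Lambda$ by a constant of size at most $L/2$
plus a function bounded by $1/2$. Since $\cT$ divides constants by $L$, this
changes each $\xi_x$ by at most $3/2$. On the event, some $h\in\Lambda$
therefore has $\sum_x\xi_x(h)^2\le7J$.

\smallskip\noindent\emph{Step 2: one lattice point.}
Fix $h\in\Lambda$ and $x=(s,a)\in I$. With $u=h+ag$ evaluated in arm $a$, define
\[
y=|u(s)|/L,\qquad y'=\max_{s'\in N(x)}|u(s')-u(s)|,\qquad
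\omega_x(h)=1+y+y'.
\]
Then $\xi_x(h)=u(s)/L-\gamma\sum_{s'}P(s'\mid x)\{u(s')-u(s)\}$.

We first bound the density of the sum when $y'>0$. Under the uniform law on the
simplex, single out two coordinates at which $u$ is largest and smallest. Their
values of $u$ differ by at least $y'$, because $s\in N(x)$. Let $Z$ be their
total probability. Given the other coordinates, $Z$ is divided uniformly between
the two, so the conditional density of the sum is at most $1/(Zy')$. The
variable $Z$ has law $\mathrm{Beta}(2,|N(x)|-2)$, or equals one if $|N(x)|=2$.
In either case, $E(1/Z)=|N(x)|-1$. Under Condition~\ref{c:smooth}, it follows
that
\begin{equation}\label{eq:dens}
\textstyle\sum_{s'}P(s'\mid x)u(s')\text{ has density at most }KD/y'.
\end{equation}

If $y'\ge y/2$, then $\omega_x\le3(1+y')$. Using $\gamma\ge1/2$ and $KD\ge2$,
\[
Ee^{-\xi_x^2}\le\min\Big(1,\frac{2\sqrt\pi KD}{y'}\Big)
\le\frac{5KD}{1+y'}\le\frac{15KD}{\omega_x}.
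\]
If $y'<y/2$, then $|\xi_x|\ge y/2$ surely and $\omega_x\le1+3y/2$. Hence
$e^{-\xi_x^2}\le3/\omega_x$, and the same bound holds. Put
$\Pi(h)=\prod_{x\in I}\omega_x(h)$. Independence of the rows and Markov's
inequality give
\begin{equation}\label{eq:union}
\Pr(\mathcal R_I\le t^2J)\le(15e^7KD)^J\sum_{h\in\Lambda}\Pi(h)^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: two lower bounds on $\Pi$.}
The state of each pair in $I$ lies in $V$. At least $J-|V|$ states therefore
occur in $I$ with both arms. At each such state,
\[
\omega_{(s,0)}\,\omega_{(s,1)}\ge\frac{|h(s)|+|h(s)+g(s)|}L
\ge\frac{|g(s)|}L\ge\frac1t.
\]
By \eqref{eq:surplus}, $\Pi(h)\ge t^{-\eta J/2}$ for every $h$.

For an edge $e$ with label $(s,a)$, define
\[
w_e(h)=\begin{cases}
1+|h(s)+ag(s)|/L,&e=\{o,s\},\\
1+|h(s')-h(s)+a\{g(s')-g(s)\}|,&e=\{s,s'\}.
\end{cases}
\]
Then $w_e(h)\le\omega_{x(e)}(h)$. Write
$\Pi^{-1}=\Pi^{-\eta/4}\Pi^{-(1-\eta/4)}$. Apply the preceding bound to the
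first factor and Lemma~\ref{lem:tree} to the second. Since
$(1+\eta)(1-\eta/4)\ge1+\eta/2$,
\begin{equation}\label{eq:trees}
\sum_{h\in\Lambda}\Pi(h)^{-1}\le t^{\eta^2J/8}\sum_{\mathcal E}
\sum_{h\in\Lambda}\prod_{e\in\mathcal E}w_e(h)^{-1-\eta/2}.
\end{equation}
The outer sum is over spanning trees, with exactly one root edge in case (b).
There are at most $\sum_{i\le J}\binom{JD}i\le(eD)^J$ trees.

\smallskip\noindent\emph{Step 4: summing over the lattice.}
For $c\in(0,1]$ and $y\in\R$, comparison with an integral gives
\begin{equation}\label{eq:series}
\sum_{i\in\Z}(1+|ci+y|)^{-1-\eta/2}\le1+\frac4{c\eta}\le\frac5{c\eta}.
\end{equation}
Fix a tree with $\nu$ root edges. Deleting $o$ leaves $\nu$ components. Each has
one state $s_i$ that was joined to $o$. Number them so that $s_1$ is in the
component of $s_*$. A point $h=Lj+z$ of $\Lambda$ is determined by the following
integers: the values $z(s_2),\ldots,z(s_\nu)$, the level $j$, and the increments
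of $z$ along the ordinary tree edges.

Sum over these integers in the order listed. Each $z(s_i)$ with $i\ge2$ appears
only in its own root edge and contributes at most $5L/\eta$, by
\eqref{eq:series} with $c=1/L$. The level $j$ then appears only in the root edge
of $s_1$, with $c=1$, and contributes at most $5/\eta$. Each increment
contributes at most $5/\eta$. The inner sum in \eqref{eq:trees} is thus at most
\[
(5/\eta)^{|V|}L^{\nu-1}\le(5L_*/\eta)^J,
\]
where we used $\nu=1$ in case (b). Combining this with \eqref{eq:union},
\eqref{eq:trees} and $\eta=\varepsilon/8$ proves the lemma.
\end{proof}

\subsection{Combining the cores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a unit vector $b$, and let $F_b=\{s\in F:|\phi(s)^\top b|\ge\lambda\}$. The
set $F_b\times\{0,1\}$ has at least $(2-\varepsilon/50)|F|$ pairs. Remove cores
from it one at a time until none remains. The remainder is empty or not dense.
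Its size is therefore at most
\[
\text{(a)}\quad(1+\eta)(2-\varepsilon)|F|\le(2-\tfrac34\varepsilon)|F|,
\qquad\qquad\text{(b)}\quad\tfrac74\cdot\tfrac{11}{10}|F|=1.925|F|.
\]
In either case, we obtain disjoint cores $I_1,I_2,\ldots$ of total size
$J_+\ge\max(3,\varepsilon|F|/30)$. They do not depend on the transition
probabilities.

Apply Lemma~\ref{lem:core} with $f=L\phi^\top b/\lambda$. The variables
$\mathcal R_{I_i}$ are independent, and
$|F|\,b^\top\Gamma b\ge\lambda^2\sum_i\mathcal R_{I_i}$. Put
$\kappa=\lambda t\sqrt{\varepsilon/60}$. If $b^\top\Gamma b\le\kappa^2$, then
$\sum_i\mathcal R_{I_i}\le t^2J_+/2$. The cores with
$\mathcal R_{I_i}\le t^2|I_i|$ then have total size at least $J_+/2$. There are
at most $2^{J_+/2}$ subcollections of cores. Provided that $2\alpha\le1$,
\begin{equation}\label{eq:dir}
\Pr(b^\top\Gamma b\le\kappa^2)\le(2\alpha)^{J_+/2}
\le(2\alpha)^{\max(1,\,\varepsilon|F|/60)}.
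\end{equation}

Set $Q=2C_0KD^2L_*/(\varepsilon\lambda\delta)$ and $t=Q^{-1024/\varepsilon^2}$.
Then $2\alpha\le1/Q\le\delta$ and $\kappa\ge Q^{-1025/\varepsilon^2}$. For
$k=1$, \eqref{eq:dir} gives $\Gamma>\kappa^2$ with probability at least
$1-\delta$.

For general $k$, the map $b\mapsto(b^\top\Gamma b)^{1/2}$ is a seminorm. Taking
$h=0$ in \eqref{eq:Gamma} shows that it is at most $2L\|b\|$. The unit sphere
has a $\kappa/(4L)$-net with at most $(9L/\kappa)^k$ points. Hence
\[
\Pr\{\lambda_{\min}(\Gamma)<\kappa^2/4\}
\le(9L)^kQ^{1025k/\varepsilon^2-\varepsilon|F|/60}\le1/Q\le\delta
\]
when $|F|\ge Ck\varepsilon^{-3}\log(2L)$ and $C$ is large. Since $KD\ge2$, the
number $Q$ is at most a fixed power of $KDL_*/(\varepsilon\lambda\delta)$. This
proves the bound on $\Gamma$.

Finally, every function $h+aL\phi^\top b$ in the model satisfies
\[
(c^\top b)^2\le\frac1{|F|\lambda_{\min}(\Gamma)}
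\sum_{x\in F\times\{0,1\}}\{\cT(h+aL\phi^\top b)(x)\}^2.
\]
By the Riesz representation theorem, $c^\top\theta$ has a balancing weight
supported on $F\times\{0,1\}$ with
$\sum_xd(x)^2\le\{|F|\lambda_{\min}(\Gamma)\}^{-1}$. This gives identification.
Inserting the weight into the definition of $\mathcal V$ gives the variance
bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:short}}

\begin{proof}[Proof of part (i)]
Let $t$ be the first index with $|B_t|<2|B_{t-1}|$. Then
$2^{t-1}\le|B_{t-1}|\le|\cS|$, so $t\le\lfloor1+\log_2|\cS|\rfloor$. Apply
Corollary~\ref{cor:hall} to $I=B_{t-1}\times\{0,1\}$.

For the lower bound, take a complete binary tree of depth $j\ge1$, and start at
its root. A unit stays in place or moves to a child. At a leaf, it stays or
moves to the root. Here $\lfloor1+\log_2|\cS|\rfloor=j+1$. If $T\le j$, no
observed pair is at a leaf. Assigning the left child of $s$ to $(s,0)$ and the
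right child to $(s,1)$ shows that $|N(I)|\ge|I|$ for all $I\subseteq O$. Apply
Corollary~\ref{cor:hall} and the dichotomy in Theorem~\ref{thm:id}.
\end{proof}

\begin{proof}[Proof of part (ii)]
The definition of $T$ gives $|F|\ge(2-\varepsilon)^{T-1}$. This is the stated
bound on $T$, and it implies $T\le1+11\log|F|$.

Given the process, attach to each pair an independent infinite sequence of draws
of $(Y,S')$. Run the units one after another, using the next unused draw at each
visit. This generates the law of the data. Define $\bar r$ and $\tilde P$ from
the first $\ell$ draws of each sequence. They agree with the estimator's inputs
whenever every pair in $O$ is visited at least $\ell$ times.

\smallskip\noindent\emph{Visits.}
Applying \eqref{eq:dens} to an indicator function shows that each transition
probability has density at most $KD$. Hence
$E\{P(s'\mid x)^{-1/2}\}\le2\sqrt{KD}$. For each $x\in O$, fix a shortest path
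to $x$ within its arm. It uses fewer than $T$ rows, all distinct. Put
\[
p_*=\{\delta/(2|F|)\}^2(4KD)^{-T}.
\]
By Markov's inequality and a union bound, all $2|F|$ paths have probability at
least $p_*$, except on an event of probability $\delta$. Each unit then visits
each pair with probability at least $p_*/2$. By the Chernoff bound,
$n\ge16\{\ell+\log(2|F|/\delta)\}/p_*$ ensures $\ell$ visits to every pair,
except with probability $\delta$. The assumed bound on $n$ implies this
inequality for large $C$.

\smallskip\noindent\emph{Information.}
Let $\tilde\Gamma$ be \eqref{eq:Gamma} computed from $\tilde P$. Suppose first
that a row of $P$ is uniform. The corresponding row of $\tilde P$ is then a draw
from its posterior, so it is also marginally uniform. Under
Condition~\ref{c:smooth}, the law of each row of $P$ is at most $K$ times the
uniform law. Applying the same Markov kernel preserves this inequality. The rows
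of $\tilde P$ are independent. Thus $\tilde P$ satisfies
Condition~\ref{c:smooth}, and Theorem~\ref{thm:main} with $k=1$ gives
$\tilde\Gamma\ge\{\varepsilon\delta/(KDL_*)\}^{C/\varepsilon^2}$, except with
probability $\delta$.

\smallskip\noindent\emph{Noise.}
Let $\xi=\bar r-\tilde\cT q$ on $O$. After the baseline is projected out, the
regressor $a$ has squared norm $|F|\tilde\Gamma$. The Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:ls}
|\hat\theta-\theta|\le\|\xi\|_2\,(|F|\tilde\Gamma)^{-1/2}.
\end{equation}
Condition on the process and fix $x=(s,a)$. Put $u=q(\cdot,a)-q(s,a)$ and
$D_x=|N(x)|$. Then $|u|\le M$ on $N(x)$, and
$\xi(x)=\bar r(x)-r(x)+\gamma(\tilde P-P)u$. The Dirichlet mean of $\tilde Pu$
has mean squared error at most
\[
\frac{4M^2D_x^2+\ell M^2}{(\ell+D_x)^2}\le\frac{(D+1)M^2}\ell,
\]
and its Dirichlet variance is at most $M^2/\ell$. Also
$E\{\bar r(x)-r(x)\}^2\le M^2/\ell$. Hence
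$E\xi(x)^2\le2(D+3)M^2/\ell\le5DM^2/\ell$. By Markov's inequality and
\eqref{eq:ls},
\[
|\hat\theta-\theta|\le M\{10D/(\ell\delta\tilde\Gamma)\}^{1/2},
\]
except with probability $\delta$. Combining the four events and enlarging $C$
completes the proof.
\end{proof}

\section{Proofs under misspecification}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Identification makes the coefficient $\theta_w$ unique. It is linear in the
restriction of $r$ to $O$, and it equals $\theta$ when $r=\cT(h+aL\theta)$.
Hence $\theta_w=\sum_xd(x)r(x)$ for a balancing weight $d$ that depends only on
$(P,\mu,w)$. Extend $d$ by zero off $O$. Define $\rho$ by requiring, for all
bounded functions $f$ of the state,
\[
\sum_s\rho(s)f(s)=L\sum_sd(s,1)\,\cT f(s,1).
\]
Taking $h=0$ and $\theta=1$ in \eqref{eq:bal} gives $\sum_s\rho(s)=1$. Taking
$h=f$ and $\theta=0$ gives $L\sum_sd(s,0)\cT f(s,0)=-\sum_s\rho(s)f(s)$. Since
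$r=\cT q$, we obtain $L\theta_w=\sum_s\rho(s)\Delta(s)$.

Let $\tau\ge0$ be the first time at which a treated unit is outside $O$, and put
$u(s)=E(\gamma^\tau\mid S_0=s)$. Jensen's inequality gives $\gamma^R\le u\le1$.
The Markov property gives $\cT u(s,1)=0$ for $(s,1)\in O$, so
$\sum_s\rho(s)u(s)=0$. If $\rho_-$ is the total size of the negative weights,
then
\[
0\ge\gamma^R(1+\rho_-)-\rho_-.
\]
This is the first inequality. The second follows from $1-\gamma^R\le R/L$, which
holds because $R\ge1$.

For the last claim, subtract $2\beta\gamma^{-R}\cT u(s,1)$ from the reward at
each treated pair. Nothing changes on $O$. The effect becomes
$\beta-2\beta\gamma^{-R}u(s)$, which lies in the stated interval.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sens}]
Write $r=\cT\{q(\cdot,0)+aL\theta\}+\xi$, where $\xi=\cT\{a(\Delta-L\theta)\}$.
On $F\times\{0,1\}$, the vector $\xi$ has at most $|F|$ nonzero entries. Each is
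bounded by $2\max_{N(F)\cup F}|\Delta-L\theta|$. Apply the argument for
\eqref{eq:ls} with the true kernel.
\end{proof}

\end{document}
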